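\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\title{A Short Achievability Proof for Multi-Server\\ Private Information Retrieval with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Private Information Retrieval (PIR) from $N\geq 2$ non-colluding servers that replicate $K$ messages. The user demands one message, knows a uniformly random set of $M$ others, and must hide only the identity of the demand. Wang, Heidarzadeh, and Sprintson gave a scheme with $N-1$ sub-packets per message whose rate, measured by the expected download, is the highest we know of. Their privacy proof enumerates, case by case, the side information sets that are compatible with a query.

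We give a shorter proof of their theorem, for all its parameters and every finite field. The supports of all queries are read from one list of message indices that ends with the side information. Given the demand, this list is uniformly random. No enumeration is therefore needed, and privacy reduces to the ratio of two adjacent binomial coefficients. Separately, we show that the rate is optimal among schemes with $N-1$ sub-packets in which each server returns at most one linear combination.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) allows a user to download a message from a replicated database while no single server learns which message is wanted. The problem goes back to Chor \emph{et al.}~\cite{CKGS}. Sun and Jafar~\cite{SJ} determined its capacity, and Tian \emph{et al.}~\cite{TSC} attained the capacity for $N$ servers with only $N-1$ sub-packets per message.

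A user who already holds $M$ of the $K$ messages can download less. When the identities of these messages must also be hidden, the capacity is known~\cite{CWJ}. When only the demand must be hidden, Kadhe \emph{et al.}~\cite{KGHES} settled the single-server case and proposed a multi-server scheme. Li and Gastpar~\cite{LG} later stated a matching converse.

The work closest to ours is that of Wang, Heidarzadeh, and Sprintson~\cite{WHS}. Measuring the download in expectation, they obtained a rate that exceeds the bound stated in~\cite{LG} whenever $M+1$ does not divide $K$. Huangfu and Bai~\cite{HB} recovered this rate as the zero-leakage case of a scheme for leaky PIR. Both constructions sample the known and the unknown part of a query separately. In~\cite{WHS}, most of the work lies in the privacy proof, which fixes the side information set, computes the probability of a query, and then sums over the compatible sets.

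This paper has two parts. First, we give a short proof of the main theorem of~\cite{WHS}. We keep the requested sums and the probabilities of that paper, but generate the sums from a single random list. The list absorbs the randomness of the side information, which then plays no further part in the privacy proof. Second, we show that no scheme with $N-1$ sub-packets and at most one linear combination per server has a higher rate. The first part does not depend on the second, and neither uses a result from the papers cited.

\section{Problem Setup}\label{sec:setup}

We use the model of \emph{PIR with Side Information (PIR-SI)} from~\cite{KGHES,WHS}. Write $[i]:=\{1,\dots,i\}$ and $[0:i]:=\{0,\dots,i\}$.

Each of $N\geq 2$ non-colluding servers stores the same $K\geq 2$ messages $X_1,\dots,X_K$, which are independent and uniform over $\FF_q^L$. The symbols $X_{i,1},\dots,X_{i,L}$ are the \emph{sub-packets} of $X_i$, and $L$ is the \emph{sub-packetization level}.

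The user demands $X_W$ and knows $X_S:=\{X_i:i\in S\}$. Here $W$ is uniform over $[K]$ and, given $W$, the set $S$ is uniform over the $M$-subsets of $[K]\setminus\{W\}$, where $1\leq M\leq K-1$. The pair $(W,S)$ is independent of the messages, and the servers know only its distribution.

From $(W,S)$ and private randomness independent of the messages, the user forms queries $Q_1,\dots,Q_N$ in a finite alphabet. Server $n$ returns an answer $A_n$ determined by $Q_n$ and the messages. A scheme must meet two conditions.
\begin{itemize}
\item \emph{Privacy:} each $Q_n$ is independent of $W$.
\item \emph{Recoverability:} $X_W$ is determined by the queries, the answers, $X_S$, and $(W,S)$.
\end{itemize}

For a given value of $(W,S)$, the expected download is $\sum_{n=1}^N H(A_n|Q_n)$ bits. The \emph{rate} is $L\log_2 q$ divided by this quantity. If the download varies with $(W,S)$, we use its average; in Section~\ref{sec:proof1} it does not vary. The \emph{capacity} is the supremum of the rates of all schemes with the given $N,K,M,L,q$.

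A scheme is \emph{one-shot linear} if each answer is the value of one $\FF_q$-linear form in the sub-packets, the form being determined by the query. The zero form stands for no answer.

\section{Main Results}

Throughout, let $m:=M+1$, $g:=\lceil K/m\rceil$, $r_0:=1$, and $r_k:=\prod_{j=1}^{k}\frac{K/m-j}{j}$ for $k\in[g-1]$.

\begin{theorem}[Wang, Heidarzadeh, and Sprintson~\cite{WHS}]\label{thm:1}
For all $N\geq 2$, $1\leq M\leq K-1$, and prime powers $q$, the capacity of PIR-SI with $L=N-1$ is at least
\begin{equation}\label{eq:R}
R:=\frac{N-1}{N-\bigl(1+\sum_{k=1}^{g-1}r_k(N-1)^k\bigr)^{-1}}.
\end{equation}
\end{theorem}

The whole proof is in Section~\ref{sec:proof1}. One server is asked for a sum over a set $U$ that avoids the demand, and the others for sums over $U\cup S\cup\{W\}$. A set of size $km$ can thus reach a server in two roles, and we only have to check that it is equally likely in both.

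\begin{theorem}\label{thm:2}
For the parameters of Theorem~\ref{thm:1}, every one-shot linear PIR-SI scheme with $L=N-1$ has rate at most $R$.
\end{theorem}

The scheme of Section~\ref{sec:proof1} is one-shot linear, so $R$ is the exact optimum in this class. We have not seen this statement elsewhere. It gives no upper bound for general schemes.

\begin{remark}
The construction in~\cite{WHS} has two branches, according to whether the largest sums involve all $K$ messages. Its privacy proof counts the compatible side information sets in three separate cases. Equating the results gives two recurrences, each containing a quotient of four binomial coefficients that must then be simplified. Below, one rule covers both branches, the three counts are not needed, and the only binomial identity used is $\binom{K-1}{t}/\binom{K-1}{t-1}=(K-t)/t$.
\end{remark}

\begin{remark}
Apart from the scheme of~\cite{WHS}, we borrow several ideas. Cancelling the interference with one server's answer, while the demand's sub-packet index shifts across the other servers, comes from~\cite{CKGS,TSC}. The reduction of privacy to the distribution of the query's support appears in~\cite{WHS22}. In the single-server scheme of~\cite{KGHES}, the side information is hidden in a random partition, and the demand falls in a part of size $t$ with probability $t/K$. Our list plays a role similar to that partition. Our contribution to Theorem~\ref{thm:1} is the description by one list and the privacy argument that it allows.
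\end{remark}

\begin{remark}
The two companion results of~\cite{WHS} follow as they do there. We have $r_k\leq\binom{g-1}{k}$, with equality for all $k$ exactly when $m$ divides $K$. By the binomial theorem, $R\geq R^*:=(N-1)/(N-N^{1-g})$, the rate of~\cite{KGHES,LG}, with equality exactly in that case. For $L<N-1$, using only $L+1$ servers gives~\eqref{eq:R} with $L+1$ in place of $N$.
\end{remark}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:proof1}

Since $(g-1)m<K$, all $r_k$ are positive. Let $P_0,\dots,P_{g-1}$ be the probabilities proportional to $r_k(N-1)^k$. Then $R=(N-1)/(N-P_0)$, and
\begin{equation}\label{eq:ratio}
\frac{P_k}{(N-1)P_{k-1}}=\frac{K-km}{km},\qquad k\in[g-1].
\end{equation}
We read sub-packet indices modulo $L=N-1$, and write $e_W$ for the $W$th unit vector of length $K$.

\textbf{Step 1:} The user makes four independent choices:
\begin{itemize}
\item an integer $I\in[0:g-1]$, with $\PP(I=k)=P_k$;
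\item a uniform server $J\in[N]$;
\item a uniform vector $u\in[L]^K$;
\item a list $\sigma$ of the $K-1$ indices other than $W$, uniform among the orderings whose last $M$ entries form $S$.
\end{itemize}
Noting that $Im\leq K-1$, set
\[
U:=\{\sigma(1),\dots,\sigma(Im)\},\qquad V:=U\cup S\cup\{W\}.
\]
The sets $U$ and $S$ are allowed to overlap. Server $J$ receives the query $(U,u)$. For $j\in[L]$, the $j$th of the remaining servers receives $(V,u+je_W)$.

\textbf{Step 2:} A server that receives $(T,v)$ returns $\sum_{i\in T}X_{i,v(i)}$. If $T=\emptyset$, it sends nothing and the user takes the answer to be $0$.

\begin{lemma}\label{lem:main}
This scheme is private, lets the user recover $X_W$, and has rate $R$.
\end{lemma}

The lemma implies Theorem~\ref{thm:1}. We prove its three assertions in turn.

\subsection{Proof of Privacy}

Let $(T_n,v_n)$ be the query to server $n$. Given $(W,S,I,J,\sigma)$, the set $T_n$ is fixed, and $v_n$ is uniform because it is a translate of $u$. Hence $v_n$ is independent of $(W,T_n)$, and it suffices to show that
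\[
p_w(T):=\PP(T_n=T\mid W=w)
\]
does not depend on $w$.

Condition on $W=w$, but not on $S$. The last $M$ entries of $\sigma$ form a uniform $M$-subset, and $\sigma$ is uniform given that subset. Therefore \emph{$\sigma$ is a uniform ordering of $[K]\setminus\{w\}$, independent of $(I,J)$.} Given $I$, the sets $U$ and $V\setminus\{w\}$ occupy fixed positions of $\sigma$. Each of them is thus a uniform subset of $[K]\setminus\{w\}$ of its size, and
\[
|U|=Im,\qquad |V|=\min\{(I+1)m,K\}.
\]

In particular, $p_w(\emptyset)=P_0/N$ and $p_w([K])=(N-1)P_{g-1}/N$ for every $w$. Any other set $T$ that can occur has size $t=km$ with $k\in[g-1]$. If $w\notin T$, then $T_n=T$ means that $J=n$, $I=k$, and $U=T$. So
\begin{equation}\label{eq:out}
p_w(T)=\frac{P_k}{N\binom{K-1}{t}}.
\end{equation}
If $w\in T$, it means that $J\neq n$, $I=k-1$, and $V=T$. So
\begin{equation}\label{eq:in}
p_w(T)=\frac{(N-1)P_{k-1}}{N\binom{K-1}{t-1}}.
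\end{equation}
Since $\binom{K-1}{t}/\binom{K-1}{t-1}=(K-t)/t$, these two values are equal by~\eqref{eq:ratio}.

\subsection{Proof of Recoverability}

Let $Y_0$ be the answer of server $J$, and $Y_j$ that of the $j$th remaining server. Then
\[
Y_j-Y_0=X_{W,u(W)+j}+\sum_{i\in S\setminus U}X_{i,u(i)}.
\]
The user knows the last sum. As $j$ runs over $[L]$, the index $u(W)+j$ runs over all sub-packets of $X_W$.

\subsection{Proof of Achievable Rate}

Given its query, an answer is uniform over $\FF_q$ if the queried set is nonempty, and constant otherwise. The set $V$ is never empty, and $U$ is empty exactly when $I=0$. For every $(W,S)$, the expected download is therefore $(N-P_0)\log_2q$ bits, and the rate is $(N-1)/(N-P_0)=R$. \hfill$\square$

\begin{remark}
The argument also covers leaky privacy. For $\varepsilon\geq0$, take $P_k$ proportional to $r_k(N-1)^k\mathrm{e}^{-k\varepsilon}$. Then~\eqref{eq:out} is $\mathrm{e}^{-\varepsilon}$ times~\eqref{eq:in}, so the probabilities of a query under any two demands differ by a factor of at most $\mathrm{e}^{\varepsilon}$. The rate is $(N-1)/(N-P_0)$ with the new $P_0$, which is the bound of~\cite[Theorem~1]{HB}. We have compared our argument with the construction in~\cite{HB}, but not with the privacy calculation in its appendix.
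\end{remark}

\section{Proof of Theorem~\ref{thm:2}}

Consider a one-shot linear scheme with $L=N-1$. Let $T_n$ be the set of indices of the messages that appear in the form of server $n$. Let $a_t$ be the expected number of servers with $|T_n|=t$ and $W\notin T_n$, and let $b_t$ be the expected number with $|T_n|=t$ and $W\in T_n$. The average download is $(N-a_0)\log_2q$ bits, so we must show that $a_0\leq P_0$.

First, we use recoverability. Fix a value of $(W,S,Q_1,\dots,Q_N)$ of positive probability, and suppose that $W\notin T_n$. We claim that
\begin{equation}\label{eq:growth}
W\in T_{n'}\ \text{ and }\ |T_{n'}|\leq|T_n|+m\quad\text{for all }n'\neq n.
\end{equation}
Let $\ell_i$ be the form of server $i$ with its terms in $X_S$ deleted, and let $d_i$ consist of its terms in $X_W$. Since the messages are uniform, recoverability implies that every linear form in $X_W$ lies in the span of $\ell_1,\dots,\ell_N$. Hence $d_1,\dots,d_N$ span the $(N-1)$-dimensional space of such forms. As $d_n=0$, the other $d_i$ are linearly independent, and so $W\in T_{n'}$.

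Now write $d_{n'}=\sum_i c_i\ell_i$. Comparing the terms in $X_W$ gives $c_{n'}=1$ and $c_i=0$ for $i\notin\{n,n'\}$. Thus $\ell_{n'}=d_{n'}-c_n\ell_n$, so $T_{n'}\subseteq T_n\cup S\cup\{W\}$, which proves~\eqref{eq:growth}. In particular, at most one server omits $W$, and $\sum_t a_t\leq1$.

Next, we use privacy. The set $T_n$ is independent of the uniform index $W$. Given $|T_n|=t$, it therefore contains $W$ with probability $t/K$. For $t\geq1$, this gives
\begin{equation}\label{eq:balance}
a_t=\rho(t)\,b_t,\qquad \rho(t):=\frac{\max\{K-t,0\}}{t}.
\end{equation}

To combine the two facts, define for $t\geq0$
\[
h(t):=\sum_{k\geq0}(N-1)^k\prod_{j=1}^{k}\rho(t+jm),
\]
where only finitely many terms are nonzero. Then $h(0)=1/P_0$ and $h(t)-1=(N-1)\rho(t+m)h(t+m)$. Moreover, $\rho(t)h(t)$ is nonnegative and nonincreasing for $t\geq1$. By~\eqref{eq:balance} and then~\eqref{eq:growth},
\begin{align*}
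\sum_{t\geq1}a_th(t)
&=\mathbb{E}\sum_{n:\,W\in T_n}\rho(|T_n|)\,h(|T_n|)\\
&\geq\sum_{t\geq0}a_t\,(N-1)\,\rho(t+m)\,h(t+m)\\
&=\sum_{t\geq0}a_t\bigl(h(t)-1\bigr).
\end{align*}
Cancelling the common terms leaves $a_0h(0)\leq\sum_ta_t\leq1$. Hence $a_0\leq P_0$. \hfill$\square$

\section{An Illustrative Example}

Take $N=3$, $K=5$, and $M=1$, so that $L=2$, $m=2$, and $g=3$. By~\eqref{eq:ratio}, $P_1=3P_0$ and $P_2=P_1/2$, which gives $(P_0,P_1,P_2)=(\frac{2}{11},\frac{6}{11},\frac{3}{11})$.

Suppose that $W=1$ and $S=\{2\}$, and that the user draws $\sigma=(4,3,5,2)$ and $u=(2,1,1,1,1)$. Table~\ref{tab:ex} shows the outcome for each value of $I$. In the last row, $U$ reaches the end of the list and contains the side information. This is the situation that has its own branch in~\cite{WHS}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{$W=1$, $S=\{2\}$, $\sigma=(4,3,5,2)$, $u=(2,1,1,1,1)$}\label{tab:ex}
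\begin{tabular}{|c|c|c|c|c|}
\hline
$I$ & $P_I$ & $U$ & $V$ & $Y_j-Y_0$\\
\hline
$0$ & $2/11$ & $\emptyset$ & $\{1,2\}$ & $X_{1,j}+X_{2,1}$\\
\hline
$1$ & $6/11$ & $\{3,4\}$ & $\{1,2,3,4\}$ & $X_{1,j}+X_{2,1}$\\
\hline
$2$ & $3/11$ & $\{2,3,4,5\}$ & $[5]$ & $X_{1,j}$\\
\hline
\end{tabular}
\end{table}

A server receives a given $2$-set with probability $\frac13\cdot\frac{6}{11}\cdot\frac16=\frac1{33}$ if the demand lies outside it, and $\frac23\cdot\frac{2}{11}\cdot\frac14=\frac1{33}$ if the demand lies inside it. For a given $4$-set, the two probabilities are $\frac13\cdot\frac{3}{11}=\frac1{11}$ and $\frac23\cdot\frac{6}{11}\cdot\frac14=\frac1{11}$. The empty set and $[5]$ have probabilities $\frac{2}{33}$ and $\frac{2}{11}$ for every demand. The rate is $R=22/31$, compared with $R^*=9/13$.

\begin{thebibliography}{9}

\bibitem{CKGS}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

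\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.

\bibitem{CWJ}
Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, pp.~4761--4773, 2020.

\bibitem{KGHES}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp.~2032--2043, 2020.

\bibitem{LG}
S.~Li and M.~Gastpar, ``Converse for multi-server single-message PIR with side information,'' in \emph{Proc. CISS}, 2020, arXiv:1809.09861.

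\bibitem{WHS}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~2646--2651, arXiv:2401.16628.

\bibitem{HB}
Y.~Huangfu and T.~Bai, ``On the leaky private information retrieval with side information,'' arXiv:2601.09960, 2026.

\bibitem{WHS22}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``Multi-message private information retrieval: A scalar linear solution,'' in \emph{Proc. 58th Allerton Conf.}, 2022, arXiv:2208.13237.

\end{thebibliography}

\end{document}
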